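# Evolution with Linkage

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kanade (2011) added recombination to Valiant's model of evolution and showed that it can reduce the number of generations exponentially. His recombinator is an arbitrary efficient Turing machine. We ask how the speed-up depends on genetic linkage when the recombinator is meiosis. We prove a speed limit that holds for every genetic map and every form of selection. Starting from a clone, with polynomially many births and a bounded mutation rate, all the changes in a genome of generation $g$ lie in $\tilde O(g^2)$ intervals of genetic length $1/g$. We also simulate parallel correlational statistical query algorithms by meiosis, at a matching speed. As a result, if adjacent loci are at genetic distance $r$, the number of generations needed to evolve halfspaces in $n$ dimensions is $\tilde\Theta(1+\min\{rn,\sqrt n\})$.**

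***Keywords*-evolvability; recombination; linkage; computational learning theory**

## I. Introduction

A quantitative theory of evolution should say how many generations a complex mechanism takes to arise. Valiant [1] made this a question of computational learning theory. In his model a genome represents a function, and selection sees only how well that function agrees with an unknown ideal one. Feldman [2] proved that the classes evolvable in this sense are those learnable from correlational statistical queries (CSQs).

Fisher [4] and Muller [5] argued that sex saves time because it unites mutations that arose in different individuals. Kanade [3] turned this into a theorem: with recombination, evolution can simulate parallel CSQ algorithms. Conjunctions and halfspaces then evolve in polylogarithmically many generations under suitable distributions. In his simulation a child inherits everything that both parents know, so knowledge doubles in each generation.

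Meiosis cannot merge two genomes at will. It copies one parent, switches to the other at a random point, and continues in this way along the chromosome. Nearby loci, which tend to be inherited together, are called *linked*. Linkage has two opposite effects. Uniting two groups of mutations requires a crossover between them, while a crossover inside a group breaks it up. Kanade's model has no distance between loci, so it does not tell us which effect wins.

We ask how much of the parallelism survives at a given degree of linkage. Our main result is a restriction on the shape of what evolution can build. Distances are measured in Morgans, that is, in expected crossovers per meiosis, and $U$ is the expected number of new mutations per birth. A tilde hides polylogarithmic factors.

**Theorem 1.** *Start from copies of one genome and allow polynomially many births. For every genetic map and every rule for selection and mating, the following holds with high probability. In each genome of generation $g$, the loci that have changed are covered by $\tilde O(g^2+gU)$ intervals of length $1/g$. If loci are at least $r$ apart, at most $\tilde O(g^2+g/r+gU)$ of them have changed.*

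Placed end to end, $g^2$ such intervals span $g$ Morgans. Placed far apart, they hold $g^2$ isolated loci. Up to logarithmic factors, evolution can realize both arrangements and use them to learn.

**Theorem 2.** *A class learnable in $T$ parallel steps of $p$ sign queries is evolvable by meiosis, with loci at spacing $r$, in $\tilde O\big(T(1+\min\{rp,\sqrt p\})\big)$ generations.*

Together the theorems determine the number of generations for homogeneous halfspaces under radially symmetric distributions. For constant accuracy, $r\ge 1/\mathrm{poly}(n)$ and $U$ up to $\tilde O(\sqrt n)$, there are three regimes.

1) If $r\le 1/n$, then $O(\log^2 n)$ generations suffice, as in [3].
2) If $1/n\le r\le 1/\sqrt n$, the answer is $\tilde\Theta(rn)$.
3) If $r\ge1/\sqrt n$, the answer is $\tilde\Theta(\sqrt n)$.

Thus linkage gives essentially no advantage over free recombination until runs of about $\sqrt n$ loci are inherited intact.

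*Related Work:* Snir and Yohay [6] extended Kanade's approach to horizontal gene transfer and obtained further upper bounds. Limits on the speed of evolution go back to Haldane [7], Kimura [8] and Worden [9]. Hledík, Barton and Tkačik [10] bound the information accumulated by a whole population in terms of the cost of selection. For unlinked loci and additive fitness, a square-root time scale is familiar from Mühlenbein and Schlierkamp-Voosen [11] and MacKay [12]. See also Baum, Boneh and Garrett [13].

Weissman and Barton [14] and Weissman and Hallatschek [15] study linear chromosomes without epistasis, by approximation and simulation. They find that adaptation becomes faster as the map grows longer. Our question concerns the best possible selection scheme, and there the dependence is reversed. Watson, Weinreich and Wakeley [16] showed that crossover helps on landscapes built from tightly linked modules.

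Closest to our lower bound is the theory of gene pyramiding [17], in particular the recent work of Peng and He [18]. They also allow arbitrary adaptive breeding strategies. On a chromosome of constant genetic length, they determine the number of births needed in a logarithmic number of generations. Their bounds for stacking several chromosomes count whole chromosomes. To our knowledge, neither the covering bound nor the dependence on $r$ above was known.

*Our Contributions:* The main work is the proof of Theorem 1. Parents with $w$ mutations can have children whose mutation count has variance about $w/r$. Tracking the count alone therefore gives the bound $\tilde O(g^2/r)$, and a lower bound of only $\tilde\Omega(\sqrt{rn})$ generations. But such large variance requires clusters of mutations, and crossover destroys clusters. We construct a potential, the *capacity* of the set of mutations, whose loss from broken clusters offsets the gain from variance at all length scales at once. The estimate holds for every pair of parents, so it needs no assumption on the population.

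The reduction uses Feldman's method of answering a query by a mutation [2] and Kanade's binary merging [3]. Our recombinator performs no computation and our tolerance is fixed. As in [3], the reduction requires initialization.

Section II defines the model and Section III the query algorithms. Section IV proves the speed limit and Section V gives the reduction. Section VI applies both, and Section VII discusses what remains open.

## II. Evolution Model

Let $D$ be a distribution on an instance space $X$ with size parameter $n$. Let $f:X\to\{-1,1\}$ be a target from a class $C$. We identify a randomized boolean function with its mean $\phi:X\to[-1,1]$, and write $\mathrm{Perf}(\phi)=\mathbb E_D[\phi f]$. Polynomial means polynomial in $n$ and $1/\epsilon$, where $\epsilon\le1/2$ is the accuracy parameter.

### A. Recombinator

A *genome* is a string in $\{0,1\}^L$. A *genetic map* places its $L$ loci at distinct points of the real line. The map has *spacing* $r$ if locus $i$ is at $ir$. We use Haldane's model of crossover [19].

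**Definition 1** (Meiosis)**.** *A child of two genomes is produced as follows. The points of a Poisson process of rate one, called crossovers, cut the line into segments. The child copies its two parents on alternate segments, and a fair coin decides which parent gets which segments. Then each locus $i$ is flipped independently with probability $\mu_i$. We write $U=\sum_i\mu_i$.*

Two points at distance $u$ are copied from different parents with probability $(1-e^{-2u})/2$. This lies between $u/(1+2u)$ and $u$.

An efficiently computable *development map*, independent of the target, assigns to each genome the function that it represents.

### B. Selection

We use Kanade's selection rule, with one descendant per mating. An oracle returns estimates $\widehat{\mathrm{Perf}}$ of inverse polynomial accuracy, and the tolerance $t$ is a fixed inverse polynomial.

**Definition 2** (Evolutionary Step)**.** *Given a population of $N$ genomes, draw parents $x,y$ uniformly with replacement and produce a child $z$ by meiosis. This is one birth. The child survives if*
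$$\widehat{\mathrm{Perf}}(z)\ge\min\{\widehat{\mathrm{Perf}}(x),\widehat{\mathrm{Perf}}(y)\}-t .$$
*Repeat until there are $N$ survivors. They form the next generation.*

**Definition 3.** *$C$ is evolvable by meiosis in $g$ generations if there are a development map, mutation rates and polynomially bounded parameters with the following property. Start from $N$ copies of one founder genome, which may be chosen at random independently of $f$. Then for every $f\in C$, with probability at least $1-\epsilon$, a survivor of performance at least $1-\epsilon$ appears within $g$ generations and polynomially many births.*

Our lower bound holds in a much larger class of processes.

**Definition 4** (Breeding Process)**.** *A breeder starts with some genomes of generation $0$. At most $M$ times, the breeder picks two existing genomes, possibly equal, and produces a child by a fresh meiosis. The choice may depend arbitrarily on the target and on the entire history. The generation of the child is one more than the larger generation of its parents.*

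This includes every fitness landscape, tolerance function and rule for choosing mates. It also includes diploid organisms, since a gamete results from a meiosis of two haplotypes.

## III. Statistical Query Learning Models

A $\tau$-ZCSQ oracle [3] answers *sign queries*. Given $\phi:X\to[-1,1]$, it returns $+1$ if $\mathrm{Perf}(\phi)\ge\tau$, returns $-1$ if $\mathrm{Perf}(\phi)\le-\tau$, and may return either otherwise.

A class is *$(\tau,T)$-parallel ZCSQ learnable with $p$ processors* if a polynomial time algorithm, asking $p$ sign queries in each of $T$ steps, outputs a function of performance at least $1-\epsilon$. Here $\tau\le1/2$ is inverse polynomial. Kanade [3, Theorem 2] converts any $T$-step parallel CSQ algorithm to this form, with $O(T\log(n/\epsilon))$ steps and polynomially many processors. We take the algorithm to be deterministic, and to produce functions into $[-1,1]$ even on invalid answers.

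Crossover would scramble two different valid transcripts, so we make the transcript unique. We do this by shifting thresholds at random, as in reproducible learning [20].

**Claim 1.** *A random string of polynomial length determines a function $\psi$ and a modification $\phi'$ of each query $\phi$, all with values in $[-1,1]$, such that the following hold with probability at least $1-\epsilon/2$, for an inverse polynomial $\gamma\le1$.*

1) *$|\mathrm{Perf}(\psi)|\ge\gamma$.*
2) *If each query $\phi$ is answered by the sign of $\mathrm{Perf}(\phi')$, then every answer is valid and every query has $|\mathrm{Perf}(\phi')|\ge\gamma$.*

*Proof:* Run the algorithm with all answers $+1$, and let $\mathcal G$ list its queries and its output. Some member of $\mathcal G$ has $|\mathrm{Perf}|\ge\tau$. Otherwise all the answers would be valid, and the output would have performance at least $1/2\ge\tau$.

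Draw independent coefficients uniformly from the multiples of $1/Q$ in $[-1,1]$. For fixed reals $a,b$, at most one such coefficient $u$ satisfies $|a+bu|<|b|/2Q$. Hence $\psi=|\mathcal G|^{-1}\sum_{\phi\in\mathcal G}u_\phi\phi$ has $|\mathrm{Perf}(\psi)|\ge\gamma_0=\tau/(2Q|\mathcal G|)$, except with probability $1/2Q$.

For each query use a new coefficient $\zeta$, and put $\phi'=(\phi+\tau\zeta\psi)/2$. The query is independent of its own $\zeta$. So $|\mathrm{Perf}(\phi')|\ge\gamma=\tau\gamma_0/4Q$, except with probability $1/2Q$. The resulting sign is valid because $|\tau\zeta\,\mathrm{Perf}(\psi)|\le\tau$. Take $Q=\lceil(pT+1)/\epsilon\rceil$. ∎

We call these answers *correct*.

## IV. The Speed Limit

Fix a reference genome, and say that a locus has *changed* if it differs from the reference. The full form of Theorem 1 is the following.

**Theorem 3.** *Consider a breeding process with at most $M$ births on any genetic map, in which each initial genome has at most $k_0$ changed loci. Let $0<\rho\le1/g$, $0<\delta<1$ and $\Lambda=\ln(3ML/\rho\delta)$. With probability at least $1-\delta$, in every genome of generation at most $g$ the changed loci meet at most*
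$$O\big(k_0+gU+g\Lambda^{11}/\rho\big)$$
*of the cells $[i\rho,(i+1)\rho)$, $i\in\mathbb Z$.*

The two statements of Theorem 1 are the cases $\rho=1/g$ and $\rho=\min\{r,1/g\}$. All implied constants in this section are absolute.

The proof has three steps.

1) We define a potential $\Phi$ on finite sets of cells, within a factor two of their size. It gives a bonus to cells that lie close together.
2) For any two parents, crossover lowers the expected potential by a multiple of a quadratic form $\mathcal E$, apart from a small diagonal term.
3) The fluctuation of the child's potential is $\tilde O(\sqrt{\mathcal E})$, with the same $\mathcal E$. So selection gains little, however large $\mathcal E$ is.

Let $\ell$ be the least power of two with $\rho\ell\ge15\Lambda$, and let $H=\sum_{s\le\ell}1/s$. Both $\rho\ell$ and $H$ are $O(\Lambda)$. For finitely supported $d:\mathbb Z\to\mathbb R$ and an interval $I$ of integers, write $d(I)=\sum_{i\in I}d_i$. Define
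$$\mathcal E(d)=\sum_{I:\,1\le|I|\le\ell}\Big(\frac{d(I)}{|I|}\Big)^2=\sum_{i,j}G_{|i-j|}d_id_j,\qquad G_k=\sum_{k<s\le\ell}\frac{s-k}{s^2}.$$
Note that $G_0=H$ and that $G_k=0$ for $k\ge\ell$. For a sufficiently small constant $c>0$, put
$$q_k=\frac{1-e^{-2\rho k}}2,\qquad\theta=\frac{c\rho}{\Lambda^6},\qquad K_0=0,\qquad K_k=\frac{\theta G_k}{q_k}\quad(k\ge1).$$
Dividing a pair interaction by the recombination fraction is suggested by Kimura's quasi-linkage equilibrium [21].

**Claim 2.** *Let $\beta=\theta(1+H)(1+2\rho\ell)/\rho$. For $k\ge1$ we have $K_k\le\beta/k$ and $0\le K_k-K_{k+1}\le\beta/k^2$. Moreover $\sum_{k\ge1}K_k\le\beta H\le1/4$.*

*Proof:* We may assume $k<\ell$. Then $1/q_k\le(1+2\rho\ell)/\rho k$ and $G_k\le H$, which gives the first bound. Next, $0\le G_k-G_{k+1}=\sum_{k<s\le\ell}s^{-2}\le1/k$. Since $q_k$ is increasing and concave with $q_0=0$, we have $0\le1/q_k-1/q_{k+1}\le1/(kq_k)$. Hence
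$$0\le K_k-K_{k+1}\le\frac{\theta(1+H)}{kq_k}\le\frac\beta{k^2}.$$
Finally, $\beta H=O(c/\Lambda^3)$. ∎

Let $K$ be the symmetric matrix $(K_{|i-j|})$ and let $A=\mathrm{Id}-K$. The row sums of $K$ are at most $1/2$, so $A\succeq\frac12\mathrm{Id}$. For a finite set $x\subset\mathbb Z$, define its *capacity* by the usual variational formula of potential theory:
$$\Phi(x)=\max_{\mathrm{supp}(v)\subseteq x}\ 2\sum_iv_i-\langle v,Av\rangle.$$
The maximizer $a$ satisfies $Aa=1$ on $x$. By the Neumann series, $1\le a_i\le2$ on $x$. Thus
$$\Phi(x)=\sum_ia_i,\qquad|x|\le\Phi(x)\le2|x|.$$
If $v$ is any vector supported on $x$, and $e$ is the restriction of $1-Av$ to $x$, then completing the square gives
$$\Phi(x)\le\sum_iv_i+\langle v,e\rangle+2\|e\|_2^2.\tag{1}$$
Clearly $\Phi$ is monotone. Adding one point raises it by at most $8$: apply (1) with the old maximizer, for which $e$ is supported on the new point and lies in $[1,2]$ there.

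We also need $\mathcal E$ to control partial sums. This is a standard chaining argument. Let $B_\nu=\{\nu\ell,\dots,(\nu+1)\ell-1\}$. Let $S_\nu$ be the maximum of $|d(I)|$ over intervals $I\subseteq B_{\nu-1}\cup B_\nu\cup B_{\nu+1}$.

**Claim 3.** $\sum_\nu S_\nu^2=O(\Lambda^2\mathcal E(d))$.

*Proof:* With $F(u)=\sum_{i\le u}d_i$ we have
$$\mathcal E(d)=\sum_{0<u'-u\le\ell}\frac{(F(u')-F(u))^2}{(u'-u)^2}.$$
Let $\mathcal E_\nu$ be the part of this sum with $u,u'\in B_{\nu-2}\cup\dots\cup B_{\nu+2}$. Then $\sum_\nu\mathcal E_\nu\le5\mathcal E(d)$.

Take two adjacent intervals in this range, of equal size $s\le\ell/2$. Their points are less than $2s$ apart, so by Cauchy-Schwarz the averages of $F$ over them differ by at most $2\sqrt{\mathcal E_\nu}$. Passing from a point through the dyadic intervals that contain it, up to size $\ell/2$, therefore changes the average by $O(\Lambda\sqrt{\mathcal E_\nu})$. The range consists of ten consecutive dyadic intervals of size $\ell/2$. Hence $S_\nu=O(\Lambda\sqrt{\mathcal E_\nu})$. ∎

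In a meiosis, let $\sigma_i\in\{+1,-1\}$ indicate the parent being copied at the point $i\rho$. Then $\Pr[\sigma_i\ne\sigma_j]=q_{|i-j|}$.

**Claim 4.** *Let $x,y\subset\mathbb Z$ have at most $L$ elements each, and let $\Phi^*=\max\{\Phi(x),\Phi(y)\}$. Put $z=\{i\in x:\sigma_i=1\}\cup\{i\in y:\sigma_i=-1\}$. With probability at least $1-\delta/2M$,*
$$\Phi(z)\le(1+\rho)\Phi^*+O(\Lambda^{11}/\rho).$$

*Proof:* Let $a,b$ be the maximizers for $x,y$. Put $d=a-b$ and $\mathcal E=\mathcal E(d)$. Cross over the maximizers themselves, setting
$$v_i=\frac{a_i+b_i}2+\frac{\sigma_id_i}2,\qquad R_i=\sum_{j:\,\sigma_j\ne\sigma_i}K_{|i-j|}d_j.$$
Then $v$ is supported on $z$. If $i\in z$ and $\sigma_i=1$, then $(1-Av)_i=(A(a-v))_i=-R_i$. If $i\in z$ and $\sigma_i=-1$, then $(1-Av)_i=(A(b-v))_i=R_i$. By (1),
$$\Phi(z)\le\frac{\Phi(x)+\Phi(y)}2+Y,\qquad Y=\sum_{i\in\mathbb Z}Y_i,\qquad Y_i=\frac{\sigma_id_i}2-\sigma_iv_iR_i+2R_i^2.$$

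*The mean of $Y$.* Replacing $\sigma$ by $-\sigma$ preserves its law and leaves $R$ unchanged, so $\mathbb E[\sigma_iR_i]=0$. Also $\mathbb ER_i=\theta\sum_{j\ne i}G_{|i-j|}d_j$. Therefore
$$\mathbb EY=-\frac\theta2\mathcal E+\frac{\theta H}2\|d\|_2^2+2\,\mathbb E\|R\|_2^2.\tag{2}$$

To bound the last term, let $R_i^+$ be the part of $R_i$ with $j>i$. Let $\chi_j$ indicate a switch, $\sigma_j\ne\sigma_{j-1}$. These indicators are independent, with mean $q_1\le\rho$. Expanding the indicator of $\sigma_j\neq\sigma_i$ as an alternating sum of switches gives
$$|R_i^+|\le\sum_{k=1}^{\ell-1}\chi_{i+k}|V_{i,k}|,\tag{3}$$
where, by summation by parts,
$$V_{i,k}=\sum_{j\ge k}K_jd_{i+j}=\sum_{j=k}^{\ell-1}(K_j-K_{j+1})\,d([i+k,i+j]).\tag{4}$$
The weights in the last sum are nonnegative and add up to $K_k$. Its $j$th interval has size at most $j$. Cauchy-Schwarz and Claim 2 now give $\sum_iV_{i,k}^2\le\beta K_k\mathcal E$.

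By (3), $\mathbb E(R_i^+)^2\le\rho(1+\rho\ell)\sum_kV_{i,k}^2$. The part with $j<i$ is symmetric, so
$$\mathbb E\|R\|_2^2\le4\rho(1+\rho\ell)\beta^2H\,\mathcal E=O(\theta^2\Lambda^6/\rho)\,\mathcal E\le\theta\mathcal E/8$$
when $c$ is small. Finally, $\|d\|_2^2\le\|a\|_2^2+\|b\|_2^2\le4\Phi^*$ and $2\theta H\le\rho$. So (2) yields
$$\mathbb EY\le\rho\Phi^*-\theta\mathcal E/4.\tag{5}$$

*The fluctuation of $Y$.* Generate $\sigma$ as follows. Each site is independently a *renewal* with probability $2q_1$. At a renewal $\sigma_i$ is a fresh fair sign, and elsewhere $\sigma_i=\sigma_{i-1}$. Let $\omega_\nu$ record the renewals and their signs in $B_\nu$. Call $B_\nu$ *good* if it has between $1$ and $4\rho\ell$ renewals. By Chernoff's bound this fails with probability at most $2e^{-10\Lambda}$.

Let $Z_\nu=\sum_{i\in B_\nu}Y_i$. It vanishes when $S_\nu=0$, which is the case for all but $6L$ indices. For each remaining $\nu$, condition the blocks $B_{\nu-2},\dots,B_{\nu+1}$ on being good. The $\omega_\nu$ remain independent, and $Z_\nu$ is now a function of $\omega_{\nu-2},\dots,\omega_{\nu+1}$.

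The conditioning changes probabilities by at most $48Le^{-10\Lambda}$. We always have $|v_i|\le2$, $|R_i|\le1$ and $\|R\|_1\le\|d\|_1\le4L$. Hence $|Y|=O(L)$, and the conditioning changes $\mathbb EY$ by $O(1)$.

After conditioning, $B_{\nu-1}\cup B_\nu\cup B_{\nu+1}$ contains $O(\Lambda)$ switches whenever $S_\nu\neq0$. Thus $|\sum_{i\in B_\nu}\sigma_id_i|=O(\Lambda S_\nu)$. For $i\in B_\nu$, (4) gives $|V_{i,k}|\le K_kS_\nu$. By (3) and its mirror image, each switch then contributes $O(S_\nu)$ to $\sum_{i\in B_\nu}|R_i|$. It follows that $|Z_\nu|=O(\Lambda S_\nu)$.

Changing $\omega_\nu$ therefore changes $Y$ by at most $c_\nu=O(\Lambda)(S_{\nu-1}+\dots+S_{\nu+2})$. By Claim 3, $\sum c_\nu^2=O(\Lambda^4\mathcal E)$. McDiarmid's inequality [22] says that $Y$ exceeds its mean by more than $s$ with probability at most $\exp(-2s^2/\sum c_\nu^2)$. Together with (5), this shows that
$$Y\le\rho\Phi^*-\theta\mathcal E/4+O\big(1+\sqrt{\Lambda^5\mathcal E}\big),$$
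except with probability $49Le^{-10\Lambda}\le\delta/2M$. For every value of $\mathcal E$, the right side is at most $\rho\Phi^*+O(\Lambda^5/\theta)$. ∎

*Proof (of Theorem 3):* Associate with each genome the set of cells in which it has a changed locus. Consider a birth whose parents have sets $x,y$, and let $z$ be as in Claim 4. A cell of the child's set that is not in $z$ must either contain a new mutation, or belong to $x\cup y$ and contain a crossover.

The number of such cells is at most a sum of independent indicators with mean at most $U+2\rho\Phi^*$. Except with probability $\delta/2M$, it is at most $2U+4\rho\Phi^*+O(\Lambda)$. Each such cell adds at most $8$ to the capacity. So, given any history, the child's capacity is at most
$$(1+33\rho)\Phi^*+16U+O(\Lambda^{11}/\rho)$$
except with probability $\delta/M$.

With probability at least $1-\delta$ this holds at all births. The initial capacities are at most $2k_0$, and $(1+33\rho)^g\le e^{33}$. The theorem follows by induction on the generation. ∎

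*Remark 1:* The bound is uniform in the map. Letting some distances tend to infinity shows that it also holds for separate chromosomes.

*Remark 2:* Take $U=0$ and $k_0=1$. Suppose that $n$ genes from different founders are spread evenly over $R\ge1$ Morgans. The theorem shows that stacking them with polynomially many births takes $\tilde\Omega(\min\{R,\sqrt n\})$ generations.

## V. Reduction to Evolution

The full form of Theorem 2 is the following.

**Theorem 4.** *Suppose $C$ is $(\tau,T)$-parallel ZCSQ learnable with $p$ processors, and let $1/\mathrm{poly}\le r\le1$. Then $C$ is evolvable by meiosis on a map of spacing $r$ in*
$$g=O\big(T(1+\min\{rp,\sqrt p\})\log(n/\epsilon)\big)$$
*generations. All loci have the same mutation rate, and $U=O(g\log^2(n/\epsilon)+\log^4(n/\epsilon))$.*

Each parallel step is simulated by a *phase*, organized as follows.

1) In a *query generation*, every survivor acquires one mutation, which records the correct answer to one query.
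2) In one or more *assembly generations*, crossover gathers all the answers into every genome.
3) A child that falls behind schedule loses performance and dies. Development reads the time from mutations accumulating in an otherwise unused region.

Let $\lambda=\lceil\ln^2(n/\epsilon)\rceil$. We may assume that $n/\epsilon$ is large. Call a probability *negligible* if it is at most $\mathrm{poly}\cdot e^{-\Omega(\lambda)}$.

The founder contains the random string of Claim 1, and we assume the conclusions of that claim. Each phase has a *register*, a set of loci that are $0$ in the founder. Each register locus has a label $(j,b)$, naming a query $j$ and an answer $b=\pm1$. A register locus equal to $1$ is a *mutant*.

Generation $1$ precedes the first phase and generation $g$ follows the last. For now, suppose that development is handed three inputs:

- the generation number $k$;
- the correct answers from completed phases;
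- $\lambda+1$ fresh fair bits, the first of which defines a sign $s$.

In generation $1$ every child is *legal*. In a query generation a child is legal if the current register has exactly one mutant. The rules for assembly generations are given later.

Let $a_k$ be the number of non-query generations among $1,\dots,k$, divided by $2g$. Put $\kappa=\gamma/2g$. The founder represents $0$, and a child of generation $g$ represents the algorithm's output. For $0<k<g$, a child represents
$$\begin{cases}0&\text{if it is not legal},\\ a_ks\psi+\kappa b\phi_j'&\text{if it is legal in a query generation, with mutant }(j,b),\\ a_ks\psi&\text{otherwise.}\end{cases}$$
Choose the tolerance $t\le\kappa\gamma/3$ and an oracle of accuracy $t/2$.

**Claim 5.** *A child of generation $0<k<g$ survives exactly when it is legal, $s$ is the sign of $\mathrm{Perf}(\psi)$ and, in a query generation, $b$ is correct. Every child of generation $g$ survives.*

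*Proof:* A child survives if it is at least as good as its worse parent. It dies if it is worse than both parents by $3t$ or more. Let $v=|\mathrm{Perf}(\psi)|$, so that $a_kv\ge\kappa\ge3t$ for $k\ge1$. In generation $1$ the parents have performance $0$ and the children $\pm a_1v$, which gives the claim there.

Inductively, survivors of generation $k$ have performance exactly $a_kv$ in a non-query generation, and between $a_kv$ and $a_kv+\kappa$ in a query generation. A child of such parents that is illegal or has the wrong $s$ has performance at most $0$, and dies.

Consider the other children. A query generation follows a non-query generation, so there the child's performance differs from its parents' by $\kappa b\,\mathrm{Perf}(\phi_j')$. This has absolute value at least $3t$, and it is positive exactly when $b$ is correct. In a non-query generation $a_kv\ge a_{k-1}v+\kappa$, so the child survives. Finally, the output has performance at least $1/2\ge a_{g-1}v$. ∎

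We first study an *ideal process*. Development is handed its three inputs, and mutation occurs only in query generations. There each child receives one mutation, at a uniformly random locus of the current register. By Claim 5, the survivors carry independent, uniformly random correct loci. No incorrect mutant is ever inherited.

Call a design of the registers and assembly rules *successful* if, for some polynomial $N$, the following hold in the ideal process except with negligible probability:

- the number of births is polynomial;
- every child born after a phase has a mutant for each query of that phase.

We give two designs.

**Claim 6.** *If $r\le1/2$, there is a successful design with $O(T(1+rp)\log(n/\epsilon))$ generations.*

*Proof:* Let $B=2^h$ be the largest power of two with $B\le1/r$. Before applying Claim 1, rewrite the algorithm to have $T\lceil p/B\rceil$ steps of exactly $B$ queries, padding with zero queries. A register consists of $2B$ consecutive loci, labelled $(1,+),(1,-),\dots,(B,+),(B,-)$.

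A pattern has *level* $k$ and *type* $I$ if $I$ is a dyadic interval of $2^k$ queries, and the pattern has one mutant for each query in $I$ and no others. In the $k$th assembly generation, $1\le k\le h$, we require level $k$.

A child of type $I$ can only come from parents whose types are the two halves of $I$. Such parents produce it with some probability $\pi_I$. One switch at the midpoint and none elsewhere in the register suffices, so
$$\pi_I\ge\tfrac12\cdot\tfrac r3(1-r)^{2B}\ge r/96.$$
The value $\pi_I$ can be computed from the positions of the child's mutants. Using the fresh bits, declare the child legal with probability $r/(96\pi_I)$, up to negligible rounding error. A survivor then has type $I$ with probability proportional to the product of the frequencies of the two halves.

Let $e^{\eta_k}$ be the largest ratio between two type frequencies at level $k$, and take $N=\lambda B^3$. At level $0$, and at level $k$ whenever $\eta_{k-1}\le1$, each type has probability $\Omega(1/B)$. By Chernoff's bound, all frequencies are then within a factor $e^{1/4B}$ of these probabilities, except with negligible probability. Thus
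$$\eta_0\le\frac1{2B},\qquad\eta_k\le2\eta_{k-1}+\frac1{2B}.$$
By induction, $\eta_k\le(2^{k+1}-1)/2B\le1$ for all $k\le h$.

Every birth therefore survives with inverse polynomial probability, so the number of births is polynomial. At level $h$ all members have the same complete register, and all later children inherit it. ∎

**Claim 7.** *For every $r$ there is a successful design with $O(T\sqrt p\log(n/\epsilon))$ generations.*

*Proof:* Put $w_0=1$ and $w_{k+1}=w_k+\lfloor\sqrt{w_k}\rfloor$. Stop at the first $h$ with $W:=w_h\ge p\lambda$. Each step increases $\sqrt{w_k}$ by at least $1/5$, so $h=O(\sqrt W)=O(\sqrt{p\lambda})$.

A register has $S=W^4$ loci for each of the $2p$ labels. Unused loci keep all loci of all registers at least $\lambda$ Morgans apart. Up to negligible error over polynomially many births, we may then treat the register loci as inherited independently. In the $k$th assembly generation a child is legal if it has exactly $w_k$ mutants in the current register.

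We first show that the population stays diverse. Take $N=\lambda(hpS)^2$. We claim that after $k$ assembly generations every mutant has frequency at most
$$f_k=\frac{2(1+1/h)^kw_k}{pS}\le\frac{6W}S.$$
By Hoeffding's bound, we may assume that every frequency is within $1/(hpS)$ of its expectation given the previous generation. This gives the case $k=0$.

For the inductive step write $w=w_k$ and $w'=w_{k+1}$. Given one parent, the other shares a mutant with it with probability at most $wf_k$. Parents that share none have a legal child with probability
$$\alpha=\binom{2w}{w'}4^{-w}=\Omega(W^{-1/2}),$$
and this child carries a uniformly random $w'$-subset of their mutants. So a birth is legal with probability at least $\alpha(1-wf_k)$. A given mutant occurs in a survivor with probability at most
$$\frac{2f_k\cdot\alpha w'/2w+2f_k\cdot wf_k}{\alpha(1-wf_k)}\le f_k\,\frac{w'}w\Big(1+\frac1{2h}\Big),$$
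because $wf_k/\alpha=O(W^{-3/2})=o(1/h)$. The sampling error is at most $f_k/2h$, which completes the induction. In particular the number of births is polynomial.

The phase is symmetric under permutations of the $pS$ correct loci. So at its end each member carries a uniformly random $W$-subset of them. Except with negligible probability, every member has at least $\lambda/2$ mutants for every query.

Later survival does not depend on this register. Condition on the population at the end of the phase and on the later pedigree. A later child then inherits each locus of the register from an ancestor in that population, and these ancestors are independent and identically distributed. Its number of mutants for a given query is thus a sum of independent indicators with mean at least $\lambda/2$. This sum is zero with probability at most $e^{-\lambda/2}$. ∎

*Proof (of Theorem 4):* Use Claim 6 if $r\le1/2$ and $rp\le\sqrt p$, and Claim 7 otherwise. Let $M_0$ be the polynomial bound on births in the ideal process. The random string, the registers and the unused loci between them form the *working part* of the genome. Let $L_0$ be its length. Give all loci the mutation rate
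$$\mu=\frac\epsilon{4gM_0L_0}.$$
Append a *clock* of $\lceil g\lambda/\mu\rceil$ loci, and $\lambda+1$ *coins* of $\lceil\lambda/\mu\rceil$ loci each. All of these are $0$ in the founder. Then $U=O(g\lambda+\lambda^2)$.

First keep handing development its three inputs, but use the real mutations. Call a birth *idle* if it occurs in a query generation and has no mutation in the current register. Idle children are illegal and die. Any other birth has, with probability at least $1-\mu L_0$, just the mutations in its working part that the ideal process prescribes, and it then has the ideal distribution.

So the births that are not idle can be coupled with the ideal process, except with probability $\epsilon/4$ plus a negligible amount. A birth is idle with probability at most $1-\mu$, so the total number of births remains polynomial.

It remains to show that, in this process, the three inputs can be read from the child's genome.

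*The answers* are needed only by children that are not idle. They can be read from the registers, since the design is successful.

*The fresh bits* are the parities of the coins. The parity of the new mutations in a coin has bias at most $e^{-2\lambda}$, independently of everything else. So the parities can be coupled with fair bits, with negligible error.

*The generation number* is read from the clock. In the present process the pedigree and the crossovers are independent of the clock mutations. In a child of generation $k$, the number of ones in the clock is therefore binomial, with mean
$$m_k=\lceil g\lambda/\mu\rceil\,\frac{1-(1-2\mu)^k}2.$$
For $k\le g$ we have $m_k\le2g^2\lambda$ and $m_{k+1}-m_k\ge g\lambda/2$. By Chernoff's bound, a deviation of $g\lambda/4$ has probability $e^{-\Omega(\lambda)}$. So the nearest $m_k$ identifies $k$.

The real development map uses these readings. The real process agrees with the one just analysed until some reading is wrong. Including Claim 1, the total failure probability is at most $\epsilon/2+\epsilon/4$ plus a negligible amount, which is at most $\epsilon$. ∎

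## VI. Applications

In this section $\epsilon<1/3$ is a constant and $1/\mathrm{poly}(n)\le r\le1$.

**Proposition 1.** *Suppose $C$ contains $2^{\Omega(n)}$ functions, any two of which disagree with probability at least $1/3$. If $C$ is evolvable by meiosis in $g$ generations on a map whose loci are at least $r$ apart, then*
$$g=\tilde\Omega\big(\min\{rn,\sqrt n,n/U\}\big).$$
*The same holds for every breeding process with polynomially many births that starts from a founder independent of the target.*

*Proof:* Since $\mathbb E_D|\phi-f|=1-\mathrm{Perf}(\phi)$, no genome is accurate for two of these targets. Apply Theorem 3 with $\delta=1/3$ and $\rho=\min\{r,1/g\}$, so that each cell holds at most one locus. For each target, with probability at least $1/3$, some accurate genome lies within Hamming distance $k=\tilde O(g^2+g/r+gU)$ of the founder.

By averaging, one founder has this property for a third of the targets. Hence $(L+1)^k\ge2^{\Omega(n)}$, and $k=\Omega(n/\log n)$. ∎

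**Corollary 1.** *Allow mutation rates $U\le\sqrt n\log^5n$. For each of the two classes below, the optimal number of generations at spacing $r$ is $\tilde\Theta(1+\min\{rn,\sqrt n\})$.*

By Theorem 4 and Proposition 1, it suffices to give in each case a separated family of targets, and an algorithm with $p=n$ and $T=O(\log n)$.

### A. Evolving Conjunctions

Let $D$ be uniform on the $n$ points of $\{0,1\}^n$ that have exactly one zero. Monotone conjunctions realize all $2^n$ labellings of these points. A binary code of positive rate and relative distance $1/3$ gives the separated family. One step of $n$ queries, the indicators of the points, identifies the target with $\tau=1/n$.

### B. Evolving Halfspaces

Let $D$ be radially symmetric with no mass at the origin, and let $f(\xi)=\mathrm{sign}\langle w,\xi\rangle$ with $\|w\|_2=1$. Two such targets disagree with probability equal to their angle divided by $\pi$. The same code, read as vectors in $\{\pm n^{-1/2}\}^n$, has pairwise angles above $\pi/3$ and gives the separated family.

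For $\|u\|_2\le1$, the query $\phi_u(\xi)=\langle u,\xi\rangle/\|\xi\|_2$ has performance $c_n\langle u,w\rangle$, where $c_n=\mathbb E[|\xi_1|/\|\xi\|_2]\ge1/n$. Take $\tau=\epsilon/24n^3$. First query the coordinate vectors $e_i$, obtaining a sign vector $s$. The number $a=\langle s,w\rangle$ satisfies
$$1/2\le\|w\|_1-2n^2\tau\le a\le\sqrt n.$$

For $\vartheta\in[-2,2]$, the query with $u=(e_i-\vartheta s)/3n$ compares $w_i/a$ with $\vartheta$. It does so correctly unless they are within $6n^2\tau=\epsilon/4n$ of each other. Binary search, in parallel over $i$, thus gives estimates $\hat w_i$ of $w_i/a$ with error at most $\epsilon/2n$, in $O(\log(n/\epsilon))$ steps. Then $\|a\hat w-w\|_2\le\epsilon/2$. The angle between $\hat w$ and $w$ is at most $\pi\epsilon/4$, so the halfspace defined by $\hat w$ has performance at least $1-\epsilon$.

## VII. Discussion and Future Work

The exponential speed-up of [3] survives meiosis when the information to be gathered fits within polylogarithmically many Morgans. Each further Morgan costs about one generation, up to logarithmic factors, until it becomes cheaper to treat the loci as unlinked.

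Some crossover is needed. Without any, a genome of generation $g$ is the founder plus at most $g$ of the $M$ mutation vectors, which can be drawn in advance. This leaves at most $(M+1)^g$ possibilities, so the usual counting argument gives $g=\Omega(n/\log n)$ for the classes above. Among the rates considered here, rare crossover is thus far better than either none or free recombination.

Like Kanade's, our upper bounds describe what is possible in principle. The development map is artificial, and it uses many births per survivor. The lower bound has no such features: it holds for every development map and every form of selection. We have not tried to optimize its power of $\Lambda$.

The lower bound does assume little initial variation, and it weakens once $U$ exceeds about $\sqrt n$. At much higher mutation rates genomes move far from the founder by chance alone, so Hamming distance no longer measures what selection has achieved. We do not know whether Corollary 1 holds for all $U$.

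Finally, we have realized only the two extreme arrangements allowed by Theorem 1. Suppose that polynomially many loci, at least an inverse polynomial distance apart, are covered by $g^2$ intervals of length $1/g$. Can a breeder always stack them in $\tilde O(g)$ generations with polynomially many births? If so, the covering number would determine the time for gene stacking on every such map.
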